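# signADAM in High Dimension: Nearly Tight Convex Lower Bounds for Sign-First Methods on a Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the dimension-free convergence rate of signADAM and signADAM++ can be improved on convex losses. Both algorithms are *sign-first*: they replace the gradient by its signs, possibly after erasing entries below a scalar confidence factor, before they apply momentum. We prove lower bounds for all randomized sign-first methods whose points lie in a prescribed cube. Under coordinate-wise smoothness and in sufficiently high dimension, $K$ rounds with exact gradients can leave a gradient $\ell_1$-norm of $K^{-1/2-o(1)}$ and an optimality gap of $K^{-1-o(1)}$. With $N$ stochastic gradients of bounded variance, the gradient norm can remain $N^{-1/4-o(1)}$. Known methods without momentum attain all three exponents, while methods that see magnitudes double them. The bounds hold for every rule that chooses the confidence factor. Our dimension is $\exp(K^{1+o(1)})$ for plain signs and much larger for general confidence factors.

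## 1 Introduction

Sign-based optimizers discard the magnitudes of partial derivatives. Wang et al. [1] proposed to do so before momentum is applied. Given a stochastic gradient $\tilde g_k$, their signADAM++ algorithm computes
$$m_k=\beta m_{k-1}+(1-\beta)\operatorname{sign}_\alpha(\tilde g_k),\qquad x_k=x_{k-1}-\delta m_k .$$
Here $\operatorname{sign}_\alpha(u)=\operatorname{sign}(u)\mathbf 1\{|u|>\alpha\}$ acts on each coordinate, and $\alpha\ge0$ is the *confidence factor*. Their signADAM uses plain signs, that is, $\alpha=0$. Their "AW" variant adapts $\alpha$ to the standard deviation of the gradient entries and adds weight decay.

Theorem 1 of [1] gives the rate $O(K^{-1/2})$ for the average gradient $\ell_1$-norm after $K$ iterations, or $O(N^{-1/4})$ after $N$ samples. SIGN-SGD [2] has the same rate, so the guarantee shows no benefit from momentum or from the confidence factor.

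Convex losses are the natural place to look for such a benefit. There, under the smoothness assumption of [1], momentum applied to full gradients improves the noiseless rate from $K^{-1/2}$ to $K^{-1}$ [4]. A sign-first method might hope to do the same, because it can perturb its query and infer magnitudes from the places where signs flip.

We show that this is impossible in high dimension, for methods that stay in a cube fixed independently of the dimension. We construct a smooth convex loss whose gradient is always well correlated with a hidden direction leading to a minimizer. Its signs reveal this direction only after more than $K$ adaptive rounds.

Section 2 reviews earlier work. Section 3 explains the idea and defines the methods covered. Section 4 builds the loss, Section 5 states the lower bounds, and Section 6 compares them with known algorithms. All proofs are in the appendices.

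## 2 Related Work

### 2.1 Traditional Gradient-based Methods

On smooth convex losses, exact gradients give an optimality gap $O(K^{-2})$ [3] and a gradient norm $O(K^{-1})$ [4]. Stochastic gradients give a gradient norm $\tilde O(N^{-1/2})$ [5]. The Euclidean lower bounds $K^{-1/2}$ and $N^{-1/4}$ of [8, 9] therefore need non-convex losses.

Guzmán and Nemirovski [7] proved an $\Omega(1/(K\log K))$ gap for convex losses that are smooth only with respect to the $\ell_\infty$-norm. That class is larger than the coordinate-wise smooth class of [1, 2]; see [12]. On the smaller class acceleration is possible, so any obstruction must come from the signs.

### 2.2 Quantization Methods

The closest result is due to Tao, Yu and Zhang [10]. They prove matching upper and lower bounds for SIGN-SGD itself, with constant learning rate and batch size, over losses that need not be convex. Karimireddy et al. [11] give convex examples on which SIGN-SGD fails to converge. Both works concern a particular update rule.

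Anikin et al. [13] study arbitrary algorithms that query the full sign vector and prove a lower bound of order $2^{-K}$ on the distance to the minimizer. Other lower bounds restrict a query to one coordinate or inner product [14], use non-smooth losses [15], or let the adversary choose the compressor [16]. We know of no earlier published lower bound that determines the polynomial rate of the sign oracle on the convex class considered here.

### 2.3 What We Do

Our results concern convex, coordinate-wise smooth losses in sufficiently high dimension, and methods confined to a prescribed cube.

1. For exact gradients, we determine the optimal exponents of sign-first methods: $1/2$ for the gradient norm and $1$ for the optimality gap.
2. These lower bounds allow randomization, parallel queries, arbitrary scalar confidence factors, and any prescribed finite amount of side information.
3. For stochastic gradients, we show that the exponent $1/4$ in [1] is optimal among sign-first methods, even with adaptive batch sizes.

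Several tools are borrowed. Revealing one piece of a maximum per round goes back to Nemirovski and Yudin [6], and smoothing by a quadratic dual term is standard [18]. Our use of heavy tails is inspired by stable sketches [19], and our tree of intervals resembles the one in [20]. The Bernoulli noise follows [9, 10]. The new ingredient is a convex family of martingale gradients whose hidden increments cannot reverse a sign.

## 3 MOTIVATION

Sections 3.1 and 3.2 are informal and are not used in the proofs.

### 3.1 How Signs Hide a Direction

Give each coordinate a long list of random labels, which are revealed in order. A gradient entry is then the final value of a martingale indexed by these labels. If the unrevealed increments never carry the martingale across zero, its sign says nothing about the unrevealed labels, apart from ties. Its magnitude can still be well correlated with the last label, and that label locates a minimizer.

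We enforce this by penalizing the $\ell_1$-norm of the gradient in a dual formula for the loss. The $\ell_1$-norm of a martingale increases only when it can cross zero. A large enough penalty therefore removes all avoidable crossings, and it preserves convexity.

### 3.2 Gambling Perspective

Regard an increment as a fair bet. A gambler with fortune $z$ can stake only $|z|$ without risking a change of sign. A method can try to make $|z|$ small by averaging earlier gradients. With light-tailed payoffs, averaging $K$ of them leaves a fortune of order $K^{-1/2}$, which is too small for our purpose.

We use truncated St. Petersburg payoffs instead. An average of $b$ such bets hardly cancels, at the price of payoffs larger than $b$. Arranging the bets in a tree of height $h$ gives $b^h$ rounds while paying this price only once. Each level costs a further polylogarithmic factor.

### 3.3 Our Framework for Sign-First Methods

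**Algorithm 1: A generic $(K,B,H)$ sign-first method.**

> For $k=1,\dots,K$:
>
> 1. Choose $B$ points in $[-H,H]^d$.
> 2. For each chosen point $x$, receive $\operatorname{sign}_\alpha(\nabla f(x))$. The scalar $\alpha\ge0$ is set separately for each point by any rule, which may know $f$ and the whole history.
> 3. Receive $B$ further bits, computed by any rule from $f$ and the history.
>
> Output a point $\hat x\in[-H,H]^d$.

The points are arbitrary measurable functions of a random seed and of what has been received. The method knows the dimension and all constants in the assumptions. The extra bits can carry loss values or gradient norms to finite precision. Since the rule for $\alpha$ knows $f$, it does not matter whether the threshold is strict.

The framework contains SIGN-SGD, signADAM, signADAM++ and its AW variant, whenever their iterates stay in the cube. For signADAM++ started at the origin, it suffices that $H$ be at least the sum of the learning rates. Separate confidence factors for up to $B$ layers are covered by repeating a query.

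The framework does not contain SIGNUM, ADAM or error feedback, which accumulate magnitudes. It also excludes a separate threshold for every coordinate.

## 4 THE HARD LOSS

**Parameters.** Fix an integer $K\ge3$ and put
$$h=\Big\lceil\sqrt{\log K/\log\log K}\Big\rceil,\qquad b=\lceil(2K)^{1/h}\rceil,\qquad T=b^h .$$
Let $\ell$ be the least positive integer with $2^\ell\ge b(1000h\ell)^h$, and put
$$Q=2^\ell,\qquad \rho=Q^5,\qquad a_j=(1000h\ell)^{-j}\quad(0\le j\le h).$$
A large constant multiple of $\sqrt{\log K\log\log K}$ satisfies the inequality defining $\ell$. Hence
$$\log Q=O\big(\sqrt{\log K\log\log K}\big),\quad \ell\ge9h,\quad Q\ge\max(9^h,1000h\ell),\quad a_h\ge b/Q,\quad 2K\le T\le QK. \tag{1}$$

**Tree.** Take the complete $b$-ary tree with leaves $1,\dots,T$, and identify each node with its interval of leaves. Leaves have level $0$ and the root has level $h$. Order the nodes by right endpoint, breaking ties by increasing level, and write $J\prec I$ for this order. The proper descendants of $I$ form a consecutive run just before $I$. The nodes contained in $[1,t]$ form an initial segment.

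**Labels.** Let $\zeta$ equal $2^k/\ell$ with probability $2^{-k}$ for $k=1,\dots,\ell$, and equal $0$ with probability $1/Q$. Direct summation gives
$$\mathbb E\zeta=1,\quad \tfrac12\le\mathbb E|\zeta-1|\le2,\quad \mathbb P(\zeta\le1)\ge\tfrac12,\quad \mathbb P(\zeta\ge u)\ge\frac1{\ell u}-\frac1Q\ \ (u\ge1). \tag{2}$$
Each node $I$ has two labels $\zeta_I^+,\zeta_I^-$. All labels are independent copies of $\zeta$.

Let $\Omega$ be the resulting finite probability space. The symbols $\mathbb P$ and $\mathbb E$ refer to $\Omega$, and functions on $\Omega$ carry the inner product $\mathbb E[yy']$. Let $\mathcal F_t$ be generated by the labels of the nodes contained in $[1,t]$, and let $P_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Thus $\mathcal F_0$ is trivial and $P_T$ is the identity.

**Plans.** A *plan* consists of weights and stakes. The weights are numbers $\lambda_1,\dots,\lambda_T\ge0$ with total $|\lambda|\le1$. We write $\lambda_I=\sum_{u\in I}\lambda_u$. The stakes $q_I=(q_I^+,q_I^-)$ are functions of the labels of the nodes $J\prec I$. At a node of level $j$ they must satisfy
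$$0\le q_I^\pm\le\lambda_I,\qquad \mathbb E|q_I|\ge a_j\lambda_I, \tag{3}$$
where $|\cdot|$ denotes the $\ell_1$-norm of a pair. A plan defines
$$D_I=q_I^+(\zeta_I^+-1)-q_I^-(\zeta_I^--1),\qquad z_I=\sum_{J\prec I}D_J,\qquad g=\sum_ID_I .$$
The $D_I$ are martingale differences, so $P_tg=\sum_{I\subseteq[1,t]}D_I$. Since $|D_I|\le\lambda_IQ/\ell$ and $\sum_I\lambda_I=(h+1)|\lambda|$, we have
$$|g|\le Q|\lambda|,\qquad \mathbb E\big[|D_I|\ \big|\ \text{earlier labels}\big]\le2|q_I|\le4\lambda_I. \tag{4}$$

Let $v=\frac12[\operatorname{sign}(\zeta^+_{\rm root}-1)-\operatorname{sign}(\zeta^-_{\rm root}-1)]$. This is the hidden direction. It satisfies $|v|\le1$ and $P_tv=0$ for $t<T$. Every plan has
$$\mathbb E[gv]=\tfrac12\,\mathbb E|\zeta-1|\;\mathbb E|q_{\rm root}|\ge\frac{|\lambda|}{4Q}. \tag{5}$$

**The loss on $\Omega$.** For $y\in\mathbb R^\Omega$, define
$$F(y)=\max_{\text{plans}}\Big\{\mathbb E[yg]-\tfrac12\mathbb E g^2-Q^4\,\mathbb E|g|+\rho\sum_{u=1}^T(T+1-u)\lambda_u\Big\}. \tag{6}$$
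The plans form a polytope on which $g$ is linear. So $F$ is the conjugate of a closed, proper, $1$-strongly convex function of $g$. Therefore $F$ is convex and $1$-smooth, and $\nabla F(y)=g$ for every optimal plan. The zero plan shows that $F\ge0$.

Appendix E turns $F$ into a loss on $\mathbb R^d$ by assigning a secret point of $\Omega$ to each coordinate.

## 5 CONVERGENCE ANALYSIS

We use the three assumptions of [1]. Our losses are also convex.

**Assumption 1 (Global minimum).** The loss $f:\mathbb R^d\to\mathbb R$ attains its minimum $f^*$.

**Assumption 2 (Coordinate-wise smoothness).** For a non-negative vector $\vec L$ and all $x,x'$,
$$|f(x')-f(x)-\nabla f(x)^{\mathsf T}(x'-x)|\le\tfrac12\textstyle\sum_iL_i(x_i'-x_i)^2 .$$

**Assumption 3 (Variance bound).** Stochastic gradients are independent and unbiased, and coordinate $i$ has variance at most $\sigma_i^2$.

For a sufficiently large absolute constant $C$, write
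$$\eta(K)=\exp\big(-C\sqrt{\log K\log\log K}\big)=K^{-o(1)} .$$

**Theorem 1 (Exact Gradients).** *Fix integers $K\ge3$, $B\ge1$ and reals $H,\bar L,\Delta,R>0$. For each of (i) and (ii), there are a dimension $d$, a vector $\vec L$ with $\|\vec L\|_1=\bar L$, and a distribution over convex losses satisfying Assumptions 1 and 2, with the stated property.*

*(i) Every loss has $f(0)-f^*\le\Delta$ and $|\partial_if|\le(L_i/\bar L)\sqrt{\bar L\Delta/K}$. Every $(K,B,H)$ sign-first method satisfies, with probability at least $3/4$,*
$$\|\nabla f(\hat x)\|_1\ge\eta(K)\sqrt{\frac{\bar L\Delta}{K}} .$$

*(ii) Every loss has a minimizer in $[-R,R]^d$. Every $(K,B,H)$ sign-first method satisfies, with probability at least $3/4$,*
$$f(\hat x)-f^*\ge\eta(K)\,\frac{\bar LR^2}{K}.$$

*Against methods that always use $\alpha=0$, one can take all $L_i$ equal and $d\le B(1+H/R)^2\exp(K^{1+o(1)})$. In case (i), $R$ here stands for $\sqrt{\Delta/\bar L}$.*

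A *stochastic sign-first method* adaptively chooses points in $[-H,H]^d$ and batch sizes. It receives only $\operatorname{sign}_\alpha$ of each mini-batch average, with $\alpha$ set by any rule, and outputs $\hat x\in[-H,H]^d$.

**Theorem 2 (Stochastic Gradients).** *Fix $H,\bar L,\Delta,\bar\sigma>0$ and an integer $N\ge\max\{\bar\sigma^2/(\bar L\Delta),\ \bar L\Delta/\bar\sigma^2\}$. There are a dimension $d$, proportional vectors $\vec L,\vec\sigma$ with $\ell_1$-norms $\bar L,\bar\sigma$, and a distribution over convex instances satisfying Assumptions 1–3 and $f(0)-f^*\le\Delta$, with the following property. Every stochastic sign-first method that uses at most $N$ samples satisfies, with probability at least $1/2$,*
$$\|\nabla f(\hat x)\|_1\ge\frac{\eta(4N)}2\Big(\frac{\bar L\Delta\bar\sigma^2}{N}\Big)^{1/4}.$$

The output may be a uniformly random iterate. Thus the theorems also bound the expected average gradient norm studied in [1].

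The proofs rest on four lemmas. The first says that the martingale is large enough, just before a node, to support that node's stakes.

**Lemma 1.** *Let $I$ have level $j\ge1$, and suppose (3) holds at all its proper descendants. Then $\mathbb E\min(\lambda_I,|z_I|)\ge2a_j\lambda_I$.*

Call $y\in\mathbb R^\Omega$ *$t$-visible* if $\|y-y'\|_\infty\le3$ for some $\mathcal F_t$-measurable $y'$. The next two lemmas describe the gradient at such a point.

**Lemma 2.** *If $0\le t<T$ and $y$ is $t$-visible, then every optimal plan has $\lambda_1+\dots+\lambda_{t+1}=1$. Moreover, $F(y)\ge\rho(T-t-1)$.*

**Lemma 3.** *If $0\le t<T$ and $y$ is $t$-visible, then $\nabla F(y)$ does not take both positive and negative values on any atom of $\mathcal F_{t+1}$.*

Zeros of the gradient could still reveal labels, so we must break ties. For $0<\gamma<1$, put
$$A=\sum_{s=0}^T\pi_sP_s,\qquad \pi_s\propto(4Q/\gamma)^s,\qquad \sum_s\pi_s=1,\qquad \gamma'=\pi_0\gamma/2 .$$
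The operator $A$ is self-adjoint, preserves $\mathcal F_t$-measurability, and increases neither the $L^2$-norm nor the supremum norm. Also $Av=\pi_Tv$ and $\pi_T\ge1/2$.

Call $y$ *$\gamma$-generic* if, for all $s$ and $\omega$, the number $(P_s\nabla F(y))(\omega)$ is zero or has absolute value at least $\gamma$.

**Lemma 4.** *If $0\le t<T$ and $y$ is $t$-visible and $\gamma$-generic, then $\operatorname{sign}(A\nabla F(y))$ is $\mathcal F_{t+1}$-measurable. Every non-zero value of $|A\nabla F(y)|$ lies in $[\gamma',Q]$.*

## 6 COMPARISON WITH KNOWN ALGORITHMS

| Convex losses | Gradient norm, exact | Optimality gap, exact | Gradient norm, stochastic |
|---|---|---|---|
| Sign-first, known upper bound | $K^{-1/2}$ | $K^{-1}$ | $N^{-1/4}$ |
| **Sign-first, our lower bound** | $K^{-1/2-o(1)}$ | $K^{-1-o(1)}$ | $N^{-1/4-o(1)}$ |
| Full gradients, known upper bound | $K^{-1}$ | $K^{-2}$ | $N^{-1/2+o(1)}$ |

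**Table 1:** Dimension-free rates. The lower bounds require a prescribed cube. The bottom right entry assumes $\vec\sigma\propto\vec L$, as in Theorem 2.

**The lower bounds are nearly attained without momentum.** Sign descent with learning rate $\sqrt{2\Delta/(\bar LK)}$ has average gradient $\ell_1$-norm at most $\sqrt{2\bar L\Delta/K}$, by summing Assumption 2 along the iterates. In the range of Theorem 2, mini-batch SIGN-SGD has expected average norm $O((\bar L\Delta\bar\sigma^2/N)^{1/4})$ [2; 10, Theorem 1].

For the optimality gap, consider
$$x_{k+1}=\tfrac k{k+2}\,x_k-\tfrac{2R}{k+2}\operatorname{sign}(\nabla f(x_k)).$$
This is sign descent with weight decay, and it is also the Frank–Wolfe method on $[-R,R]^d$. It gives $f(x_K)-f^*\le8\bar LR^2/(K+2)$ [17, Theorem 1]. All three methods stay in cubes that do not depend on $d$.

**Magnitudes double every exponent.** The last row follows by running the methods of [4], [3] and [5] in the norm $\|x\|^2=\sum_iL_ix_i^2$. In this norm $f$ is $1$-smooth, $[-R,R]^d$ lies within distance $R\sqrt{\bar L}$ of the origin, and $\|\cdot\|_1$ is at most $\sqrt{\bar L}$ times the dual norm. If $\vec\sigma\propto\vec L$, the variance in the dual norm is at most $\bar\sigma^2/\bar L$.

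## 7 CONCLUSIONS

For methods confined to a prescribed cube, no processing of thresholded gradient signs improves the dimension-free exponents of [1], even on convex losses. This covers every momentum rule and every way of adapting a scalar confidence factor.

Three questions remain open. Our dimension is at least exponential in $K$, so accelerated bounds with a factor polynomial in $\log d$ are not excluded. For general confidence factors we use very unequal constants $L_i$, and we do not know whether equal ones suffice. Finally, we do not know whether the factor $\eta(K)$ can be removed.

## APPENDIX A: Proof of Lemma 1

Assume $\lambda_I>0$, since otherwise there is nothing to prove. For a child $J$ of $I$, let $E_J$ be the event $|D_J|\ge20h\lambda_I$. Let $E$ be the union of these events.

*A large jump is likely enough.* Condition on the labels before $J$, and let $s=\max(q_J^+,q_J^-)\le\lambda_I$. Suppose $s=q_J^+>0$. If $\zeta_J^-\le1$ and $\zeta_J^+\ge21h\lambda_I/s$, then
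$$D_J\ge s\zeta_J^+-s\ge20h\lambda_I .$$
By (2), the conditional probability of $E_J$ is therefore at least
$$\frac12\Big(\frac{s}{21h\ell\lambda_I}-\frac1Q\Big).$$
The case $s=q_J^-$ is symmetric, and the bound is trivial when $s=0$. By (3), $\mathbb Es\ge a_{j-1}\lambda_J/2$. Summing over the $b$ children and using $b/Q\le a_j$ gives
$$\sum_J\mathbb P(E_J)\ge\frac{a_{j-1}}{84h\ell}-\frac b{2Q}\ge10a_j .$$

By (4) and Markov's inequality, the probability of $E_J$ given the earlier labels is at most $\lambda_J/(5\lambda_I)$. So, given $E_J$, the probability that $E_{J'}$ occurs for some later child $J'$ is at most $1/5$. Splitting $E$ according to the last child whose event occurs gives
$$\mathbb P(E)\ge\tfrac45\sum_J\mathbb P(E_J)\ge8a_j .$$

*A large value usually survives.* On $E$, some partial sum $z_J$ with $J\subseteq I$ has absolute value at least $10h\lambda_I$. Here $J$ ranges over $I$ and all its descendants. Stop at the first such partial sum, if there is one.

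The remaining increments before $I$ all belong to proper descendants of $I$. By (4), the conditional expectation of the sum of their absolute values is at most
$$4\sum_{J\subsetneq I}\lambda_J=4j\lambda_I\le4h\lambda_I .$$
With conditional probability at least $1/2$, this sum is at most $8h\lambda_I$, and then $|z_I|\ge\lambda_I$. Hence $\mathbb P(|z_I|\ge\lambda_I)\ge4a_j$, which implies the lemma. ∎

## APPENDIX B: Proof of Lemma 2

Suppose two plans have the same stakes at all nodes contained in $[1,t]$. Their sums $g,g'$ then satisfy $P_t(g-g')=0$. Since $y$ is $t$-visible and $|g|,|g'|\le Q$,
$$\Big|\mathbb E[y(g-g')]-\tfrac12\mathbb E[g^2-g'^2]\Big|\le(3+Q)\,\mathbb E|g-g'|\le2Q\,\mathbb E|g-g'| . \tag{7}$$

Take an optimal plan and suppose $\varepsilon=1-\sum_{u\le t+1}\lambda_u>0$. Define $\lambda'$ by adding $\varepsilon$ to $\lambda_{t+1}$ and setting all later weights to zero. Change the stakes as follows.

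- At nodes contained in $[1,t]$, keep them.
- At a node $I$ containing $t+1$, add $\lambda'_I-\lambda_I\in[0,\varepsilon]$ to both.
- At all other nodes, set them to zero.

The new plan satisfies (3). On each level, the stakes change by at most $4\varepsilon$ in total. Thus $\mathbb E|g-g'|\le8(h+1)\varepsilon$.

The last term of (6) increases by at least $\rho\varepsilon$. By (7) and (1), the other terms decrease by at most
$$8(h+1)(2Q+Q^4)\varepsilon<\rho\varepsilon .$$
This contradicts optimality.

For the bound on $F$, put all weight on leaf $t+1$. Use stakes $(1,1)$ at the nodes containing it and zero stakes elsewhere. Then $\mathbb E|g|\le4(h+1)$. Comparing with the zero plan in (7) gives
$$F(y)\ge\rho(T-t)-4(h+1)(2Q+Q^4)\ge\rho(T-t-1).\qquad∎$$

## APPENDIX C: Proof of Lemma 3

*Safe stakes.* Let $\kappa=Q/\ell-1\ge1$. For a real $z$ and a non-negative pair $q$, define
$$r_z(q)=\begin{cases}q^++\kappa q^-,&z\ge0,\\ \kappa q^++q^-,&z<0.\end{cases}$$
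Let $D=q^+(\zeta^+-1)-q^-(\zeta^--1)$. If $z\ge0$, the least value of $D$ is $-r_z(q)$. If $z<0$, its greatest value is $r_z(q)$. In both cases this extreme has probability at least $Q^{-2}$. Since $\mathbb ED=0$,
$$\mathbb E|z+D|-|z|\ge2Q^{-2}\big(r_z(q)-|z|\big)_+ . \tag{8}$$
Call $q$ *safe for $z$* if $r_z(q)\le|z|$. The safe pairs form a convex set, and they satisfy $\mathbb E|z+D|=|z|$.

For any $q,z,z'$ there is $c\in[0,1]$ such that $cq$ is safe for $z'$ and
$$|q-cq|\le\big(r_z(q)-|z|\big)_++|z-z'| . \tag{9}$$
To see this, assume $q\ne0$ and note that $|q|\le r_z(q)$. If $z,z'$ are both non-negative or both negative, take $c=\min(1,|z'|/r_z(q))$, which gives $|q-cq|\le(r_z(q)-|z'|)_+$. Otherwise take $c=0$ and use $|z|\le|z-z'|$.

*The hidden increments.* Take an optimal plan, and put
$$G=P_{t+1}g,\qquad V=\mathbb E|g|-\mathbb E|G|\ge0 .$$
The lemma is equivalent to $V=0$.

By Lemma 2, a node of positive weight that is not contained in $[1,t+1]$ is a proper ancestor of leaf $t+1$. List these nodes as $I_1\prec\dots\prec I_k$, where $k\le h$. If $k=0$, then $g=G$ and we are done. Otherwise write $z_s=z_{I_s}$ and $z_{k+1}=g$. Then $z_1=G$ and $z_{s+1}=z_s+D_{I_s}$. The numbers $V_s=\mathbb E|z_{s+1}|-\mathbb E|z_s|$ are non-negative and sum to $V$.

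*Repairing the plan.* We replace the stakes at $I_1,\dots,I_k$, in order, by safe stakes that satisfy (3). Suppose this has been done before $I=I_s$, which has level $j$. Let $z_s'$ be the new partial sum, and put $e_s=\mathbb E|z_s-z'_s|$. In particular $e_1=0$.

Apply (9) pointwise to $q_I,z_s,z_s'$. This gives stakes $q^\circ\le q_I$ that depend only on earlier labels and are safe for $z_s'$. By (8),
$$\mathbb E|q_I-q^\circ|\le\varepsilon_s:=\tfrac12Q^2V_s+e_s .$$
Put $\mu^\circ=\mathbb E|q^\circ|$. If $\mu^\circ\ge a_j\lambda_I$, use $q_I'=q^\circ$.

Otherwise consider
$$q^*=\big(\min(\lambda_I,(z_s')_+),\ \min(\lambda_I,(-z_s')_+)\big).$$
This pair is safe for $z'_s$ and depends only on earlier labels. The partly repaired plan satisfies (3) at all proper descendants of $I$. So Lemma 1 gives $\mu^*:=\mathbb E|q^*|\ge2a_j\lambda_I$. Use
$$q_I'=(1-\theta)q^\circ+\theta q^*,\qquad \theta=\frac{a_j\lambda_I-\mu^\circ}{\mu^*-\mu^\circ}\in[0,1].$$
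These stakes are safe and satisfy (3). We have $a_j\lambda_I-\mu^\circ\le\mathbb E|q_I|-\mu^\circ\le\varepsilon_s$ and $\mu^\circ\le\mu^*/2$. Hence
$$\mathbb E|q'_I-q^\circ|\le\theta(\mu^*+\mu^\circ)\le3\varepsilon_s .$$

In both cases $\mathbb E|q_I-q_I'|\le4\varepsilon_s$. By (2),
$$e_{s+1}\le e_s+8\varepsilon_s=9e_s+4Q^2V_s .$$
The fully repaired plan therefore satisfies
$$\mathbb E|g-g'|\le4\cdot9^{h-1}Q^2V\le\tfrac49Q^3V .$$

All its hidden stakes are safe, so $\mathbb E|g'|=\mathbb E|G|=\mathbb E|g|-V$. The weights are unchanged. By (7), the objective in (6) increases by at least
$$Q^4V-\tfrac89Q^4V=\tfrac19Q^4V .$$
Optimality forces $V=0$. ∎

## APPENDIX D: Proof of Lemma 4

Let $g=\nabla F(y)$ and fix $\omega$. If all $(P_sg)(\omega)$ vanish, so does $(Ag)(\omega)$.

Otherwise let $s$ be the last index with $(P_sg)(\omega)\ne0$. Its term in $Ag$ has absolute value at least $\pi_s\gamma$. The earlier terms total at most $Q\sum_{u<s}\pi_u\le\pi_s\gamma/2$. So $(Ag)(\omega)$ has the sign of $(P_sg)(\omega)$, and its absolute value lies in $[\gamma',Q]$.

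Now consider an atom of $\mathcal F_{t+1}$. The functions $P_0g,\dots,P_{t+1}g$ are constant on it. If $P_{t+1}g\ne0$ there, Lemma 3 shows that every later $P_sg$ is zero or has the same sign. If $P_{t+1}g=0$ there, Lemma 3 shows that $g$ vanishes on the atom, and so does every later $P_sg$. In both cases $\operatorname{sign}(Ag)$ is constant on the atom. ∎

## APPENDIX E: Proof of Theorem 1

We first work in normalized units with a cube $[-H,H]^d$, where $H\ge1$, and rescale at the end. The symbol $\Pr$ refers to the random instance and the method's seed.

**Step 1: Constants.** Let $p(\omega)=\mathbb P(\{\omega\})$ and $p_0=\min_\omega p(\omega)$. Put
$$M=\lceil2HKB\rceil,\qquad S=\big(2M\cdot9^{|\Omega|}\big)^{KB}.$$
As $\gamma\downarrow0$, the set of points in $[-2H-1,2H+1]^\Omega$ that are not $\gamma$-generic decreases to the empty set. Fix $\gamma$ so that its Lebesgue measure is at most $1/(8S(KB+1))$. This fixes $A$ and $\gamma'$.

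The coordinates are divided into $M$ blocks, of sizes
$$d_1=\Big\lceil2H^2p_0^{-2}\log\big(16M|\Omega|S(KB+2)\big)\Big\rceil,\qquad d_{n+1}=\lceil2Q/\gamma'\rceil\,d_n .$$
A coordinate $i$ in block $n$ has weight $w_i=1/(Md_n)$, so $\sum_iw_i=1$. The blocks will have such different gradient scales that a confidence factor can cut through only one of them.

**Step 2: The random loss.** Draw an independent point $\omega_i\sim\mathbb P$ for each coordinate. Independently, draw $\tau$ uniformly from $[-1,1]^\Omega$. Define
$$(\Pi_nx)(\omega)=\frac1{d_n\,p(\omega)}\sum_{i\in\text{block }n:\ \omega_i=\omega}x_i,\qquad \Pi=\frac1M\sum_n\Pi_n,\qquad f(x)=F(A\Pi x+\tau).$$
Then $f$ is convex and non-negative, and
$$\partial_if(x)=w_i\,(Ag)(\omega_i),\qquad\text{where } g=\nabla F(A\Pi x+\tau). \tag{10}$$
In particular $|\partial_if|\le Qw_i$. Also $f(0)\le Q+T\rho\le2T\rho$.

Call the draw *balanced* if $\frac12\le\Pi_n\mathbf 1\le2$ pointwise for all $n$. A balanced draw has three properties.

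*(a) Smoothness.* Cauchy–Schwarz gives $\mathbb E(\Pi x)^2\le2\sum_iw_ix_i^2$. So Assumption 2 holds with $L_i=2w_i$. We also have $\|\Pi_nx\|_\infty\le2\|x\|_\infty$.

*(b) A minimizer.* Let $x_i^*=-16QT\rho\,v(\omega_i)/(\Pi\mathbf 1)(\omega_i)$. Then $A\Pi x^*=-16QT\rho\,\pi_Tv$. By (4) and (5), every plan has value at most $|\lambda|(-2T\rho+Q+T\rho)\le0$ at $A\Pi x^*+\tau$. Hence
$$f(x^*)=0=f^*,\qquad \|x^*\|_\infty\le32QT\rho .$$

*(c) Visible points are bad.* Suppose $A\Pi x+\tau$ is $K$-visible. Lemma 2 gives $|\lambda|=1$ and $f(x)\ge\rho(T-K-1)$. Together with $T\ge2K\ge6$, (10) and (5), this yields
$$f(x)\ge\frac{T\rho}3,\qquad \|\nabla f(x)\|_1\ge\tfrac12\mathbb E|Ag|\ge\tfrac12\mathbb E[v\,Ag]=\tfrac12\pi_T\,\mathbb E[vg]\ge\frac1{16Q}. \tag{11}$$

**Step 3: Scripts.** Fix a method and its seed. On histories that cannot occur, define its points to be the origin.

An *admissible answer in round $k$* is a triple $(n^*,\varphi,\psi)$. Here $1\le n^*\le M$, the functions $\varphi,\psi$ map $\Omega$ to $\{-1,0,1\}$, and $\varphi$ is $\mathcal F_k$-measurable. The triple represents the vector whose $i$-th entry is

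- $\varphi(\omega_i)$ in blocks $n<n^*$,
- $\psi(\omega_i)$ in block $n^*$,
- $0$ in blocks $n>n^*$.

We say that it *exposes* block $n^*$.

A *script* specifies an admissible answer to each of the $KB$ queries, together with all $KB$ extra bits. There are at most $S$ scripts, and each exposes at most $KB$ blocks. Feeding a script to the method produces $KB+1$ *scripted points*, where the output counts as a point of round $K+1$. These points do not depend on $\tau$.

Fix a script, a scripted point $x$ of round $k$, and a block $n$ that the script never exposes. Condition on all $\omega_i$ outside block $n$, and on the atom of $\mathcal F_{k-1}$ containing $\omega_i$ for each $i$ in block $n$. This determines $x$.

For each $\omega$, the number $(\Pi_nx)(\omega)$ is now a sum of $d_n$ independent terms, each in an interval of length at most $H/(d_np_0)$. If $U$ is the atom of $\mathcal F_{k-1}$ containing $\omega$, its conditional mean is
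$$\frac1{d_n\,\mathbb P(U)}\sum_{i\in\text{block }n:\ \omega_i\in U}x_i .$$
This mean is an $\mathcal F_{k-1}$-measurable function of $\omega$. By Hoeffding's inequality, a deviation larger than $1/2$ has probability at most $2\exp(-d_np_0^2/(2H^2))$. The same bound applies to the deviation of $(\Pi_n\mathbf 1)(\omega)$ from $1$, for every block.

There are at most $M|\Omega|S(KB+2)$ such events. By the choice of $d_1$, with probability at least $7/8$ none occurs. In that case the draw is balanced. For a scripted point $x$ of round $k$, the unexposed blocks contribute to $\Pi x$ an $\mathcal F_{k-1}$-measurable function plus an error of at most $1/2$. The exposed blocks contribute at most $2HKB/M\le1$. Since $\|\tau\|_\infty\le1$, the point $A\Pi x+\tau$ is $(k-1)$-visible.

Given balanced $\omega_i$, each point $A\Pi x+\tau$ lies in $[-2H-1,2H+1]^\Omega$ and has density at most $1$. By the choice of $\gamma$, the probability that some scripted point gives a non-generic one is at most $1/8$.

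Let $\mathcal G$ be the event that the draw is balanced and that $A\Pi x+\tau$ is $(k-1)$-visible and $\gamma$-generic for every scripted point $x$ of every round $k$. We have shown $\Pr(\mathcal G)\ge3/4$.

**Step 4: The real run follows a script.** Assume $\mathcal G$. Suppose the true answers before round $k\le K$ are admissible. Extend them and the true extra bits arbitrarily to a script. Each true query $x$ of round $k$ is then a scripted point.

By Lemma 4, $\varphi=\operatorname{sign}(Ag)$ is $\mathcal F_k$-measurable. By (10) and the same lemma, the non-zero values of $|\partial_if(x)|$ in block $n$ lie in
$$\Big[\frac{\gamma'}{Md_n},\ \frac Q{Md_n}\Big].$$
These intervals are disjoint and decrease with $n$.

Given the confidence factor $\alpha$, let $n^*$ be the least $n$ with $\gamma'/(Md_n)\le\alpha$, or $M$ if there is none. Thresholding leaves the signs in earlier blocks unchanged and erases all later blocks. Within block $n^*$, the answer is a function $\psi$ of $\omega_i$. Thus the answer is admissible, whatever $\alpha$ is.

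By induction, $\hat x$ is a scripted point of round $K+1$, so (11) holds at $\hat x$. Averaging over the seed, the draw is balanced and (11) holds with probability at least $3/4$.

Our distribution is the law of $f$ conditioned on a balanced draw. It does not depend on the method, and under it (11) still has probability at least $3/4$.

**Step 5: Scaling.** For $s>0$, build $f$ with $\max(1,H/s)$ in place of $H$, and put
$$f_s(x)=\tfrac12\bar Ls^2f(x/s).$$
This loss satisfies Assumption 2 with $L_i=\bar Lw_i$. A sign-first method for $f_s$ becomes one for $f$ after its points and confidence factors are rescaled.

For (i), take $s=\sqrt{\Delta/(\bar LT\rho)}$. Then $f_s(0)-f_s^*\le\Delta$ and $|\partial_if_s|\le\frac12\bar LsQw_i\le w_i\sqrt{\bar L\Delta/K}$. By (11) and $T\rho\le Q^6K$,
$$\|\nabla f_s(\hat x)\|_1\ge\frac{\bar Ls}{32Q}\ge\frac1{32Q^4}\sqrt{\frac{\bar L\Delta}K}.$$

For (ii), take $s=R/(32QT\rho)$. Then $sx^*\in[-R,R]^d$, and
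$$f_s(\hat x)-f_s^*\ge\frac{\bar Ls^2T\rho}6\ge\frac1{6144\,Q^8}\cdot\frac{\bar LR^2}K .$$
By (1), both prefactors are at least $\eta(K)$ when $C$ is large enough.

**Step 6: Plain signs.** If $\alpha=0$ throughout, take $M=1$. Let an admissible answer be just the vector $(\varphi(\omega_i))_i$, with $\varphi$ being $\mathcal F_k$-measurable. No block is exposed, and the argument above applies with $d=d_1$ and equal weights.

The tree has at most $2T$ nodes, so $|\Omega|\le p_0^{-1}\le Q^{4T}$. Hence
$$d\le B\max(1,H/s)^2Q^{O(T)} .$$
By (1), this is at most $B(1+H/R)^2\exp(K^{1+o(1)})$ for either choice of $s$. ∎

## APPENDIX F: Proof of Theorem 2

Let $u=\sqrt{N\bar L\Delta}/\bar\sigma$. The assumption on $N$ gives $1\le u\le N$. Put $K=\lceil3u\rceil$ and $p=K/(4N)$. Then $3\le K\le4u\le4N$ and $p\le1$.

Draw $f$ from Theorem 1(i) with this $K$ and $B=1$. Let a stochastic gradient be $\xi\nabla f(x)/p$, where $\xi$ is a fresh Bernoulli variable with mean $p$. It is unbiased, and coordinate $i$ has variance at most
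$$\Big(\frac{L_i}{\bar L}\Big)^2\frac{\bar L\Delta}{Kp}=\Big(\frac{L_i}{\bar L}\Big)^2\frac{4u^2\bar\sigma^2}{K^2}\le\Big(\frac{L_i}{\bar L}\,\bar\sigma\Big)^2 .$$
So Assumption 3 holds with $\sigma_i=\bar\sigma L_i/\bar L$.

We simulate the stochastic method by a $(K,1,H)$ sign-first method whose seed includes all $N$ Bernoulli variables. If every $\xi$ in a batch is zero, the answer is the zero vector and no query is needed. Otherwise the batch average is $c\nabla f(x)$ for some $c>0$. The answer is then $\operatorname{sign}_{\alpha/c}(\nabla f(x))$, which costs one query. If more than $K$ queries would be needed, the simulation stops and outputs $0$.

The expected number of non-zero $\xi$ is $Np=K/4$. By Markov's inequality, the simulation stops early with probability at most $1/4$. Theorem 1(i) therefore shows that, with probability at least $1/2$, the stochastic method has
$$\|\nabla f(\hat x)\|_1\ge\eta(K)\sqrt{\frac{\bar L\Delta}{K}}\ge\eta(4N)\sqrt{\frac{\bar L\Delta}{4u}}=\frac{\eta(4N)}2\Big(\frac{\bar L\Delta\bar\sigma^2}N\Big)^{1/4}.\qquad∎$$
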